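# Extracting a sparse material from an arbitrary background and its application to hyperspectral unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative matrix underapproximation seeks the materials of a hyperspectral image one at a time, without modelling the rest of the scene. Its recovery guarantee requires every pixel to be pure. We show, with a different algorithm, that a material can be located against a worst-case background.

Let the image, with $m$ pixels and $n$ bands, be $M=B+uh^T$. Here $B$ is any matrix whose row space does not contain the signature $h$, and the support of $u$ is any set of at least $m/\mathrm{poly}(n)$ pixels. Only the nonzero entries of $u$ are random: they are independent, lie in a fixed interval $[1,L]$, and have densities at most $\mathrm{poly}(n)$. If $m\ge n^{C\log n}$, a randomized algorithm running in time polynomial in $m$ returns at most $n^2$ candidates. With high probability, one of them is the support of $u$ up to an inverse polynomial fraction of the pixels. If the zeros of $u$ determine it with a margin, the list contains $u$ exactly, up to scale.

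As a consequence, noiseless mixtures of such materials can be unmixed exactly when the signatures are linearly independent and no support is nearly contained in another. We also prove an $n^{\Omega(\log n)}$ lower bound for statistical query algorithms in the single-material model.

*Keywords:* Nonnegative matrix factorization; Underapproximation; Sparsity; Hyperspectral images; Smoothed analysis

## 1. Introduction

A hyperspectral image records the spectra of $m$ pixels at $n$ wavelengths, which we store as the rows of a matrix $M$. A pixel usually covers several materials. In the linear mixing model,

$$M=WH=\sum_{k=1}^r W_{:k}H_{k:},\qquad W\ge0,\ H\ge0, \tag{1.1}$$

where $H_{k:}$ is the signature of the $k$th material and $W_{:k}$ is its abundance map. Recovering both factors is a nonnegative matrix factorization (NMF) problem.

Nonnegative matrix underapproximation (NMU) [13] looks for the terms of (1.1) one by one. Since a material is usually absent from much of the scene, Gillis and Plemmons [14] proposed to solve, at each step,

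$$\min_{u\ge0,\,v\ge0}\ \|M-uv^T\|_F^2+\mu\|u\|_0\quad\text{such that}\quad uv^T\le M. \tag{1.2}$$

They proved that exact solutions of (1.2), for suitable penalties, recover the materials when no pixel is mixed, and they left the mixed case open. They also gave two reasons why compressed sensing might not help: the problem is nonconvex and hard, and the bands are highly correlated.

In this paper we address the question behind their approach: *can one material be extracted from mixed pixels on the strength of its own sparsity, whatever the rest of the scene looks like?* An abundance map is a sparse vector in the column space of $M$, and finding a sparsest vector in a subspace is NP-hard [7]. The known ways around this difficulty restrict the rest of the scene or the size of the support.

- **Random or spread-out backgrounds.** A sparse vector can be found in an otherwise random subspace [8,4,21]. List-decodable regression and subspace recovery [17,3] allow arbitrary outliers, but need distributional conditions on the inliers, which here are the pixels without the material.
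- **Very small supports.** The pixels without the material lie on a hyperplane. For points in general position, the algorithms of Hardt and Moitra [16] find it if the material occupies less than a $1/n$ fraction of the image. Bhaskara et al. [6] perturb all the points and find a $d$-dimensional subspace containing a fraction of about $(d/n)^\ell$ of them in time $n^{O(\ell)}$. For a hyperplane containing half of the points, this needs $\ell$ of order $n$.
- **A model for all materials.** Provable NMF algorithms use pure pixels [1,15], or faces of the mixing simplex filled by pixels with identical supports [12]. Dictionary learning algorithms use random supports [23,19], at least for part of the data [2].

We show that it is enough for the material's *own nonzero abundances* to be slightly random and to lie in a fixed range $[1,L]$. Its support may be any set that is not too small. The background may be chosen by an adversary, provided that its span misses the signature. The algorithm needs $n^{O(\log n)}$ pixels and runs in time polynomial in the size of the image. We know of no earlier algorithm that is subexponential in $n$ under these hypotheses.

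The algorithm does not solve (1.2). It keeps the idea of testing what can be subtracted from a pixel, but it tests against polynomial equations learned from the image. Gradients of vanishing polynomials are the basis of generalized PCA [24], and subspaces attached to individual samples are used in [12,19]. In our setting there need not be any exact equation of low degree or any well-defined subspace at a pixel. We use instead a convex program that attaches a matrix to each pixel. The fooling-set bound of communication complexity [10] then shows that few labelings of the pixels are consistent with these matrices.

The paper is organized as follows. Section 2 describes the model, and Section 3 analyzes the convex program. Section 4 gives the algorithm, the recovery theorems and the link with compressed sensing. Section 5 contains lower bounds.

**Notation.** We write $M_i$ for the $i$th row of $M$, viewed as a column vector, and $\operatorname{col}(M)$ for the column space. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|u\|_0$ counts the nonzero entries of $u$. The relation $A\preceq A'$ means that $A'-A$ is positive semidefinite. Running times count real arithmetic operations, with the singular value decomposition as a primitive. We have not tried to optimize exponents.

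## 2. A material in an arbitrary background

Fix $L\ge2$, $\sigma>0$ and an integer $N\ge\max(n,L,1/\sigma,1000)$. Put

$$t=\lceil 60\sqrt L\,\ln N\rceil,$$

so that $60\le t\le N^2$. The algorithm is given $L$ and $N$.

**Assumption 1.** *The image is $M=B+uh^T\in\mathbb R^{m\times n}$, where $u$ has support $S$, and the following hold.*

*(a) Conditionally on $B$, $h$ and $S$, the entries $u_i$, $i\in S$, are independent and have densities bounded by $1/\sigma$.*

*(b) Almost surely there is $y\in\mathbb R^n$ with $h^Ty=1$ such that $(My)_i\in[1,L]$ for $i\in S$ and $|(My)_i|\le N^{-113}$ for $i\notin S$.*

*(c) We have $|S|\ge m/N$ and $m\ge(n+1)^{4t}N^{216}$.*

Three comments are in order.

1. Condition (a) is the bounded-density form [5] of smoothed analysis [22]. For example, an adversary may choose the entire image, after which each nonzero entry of $u$ is perturbed uniformly in an interval of length $\sigma$. Nothing else is perturbed.
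2. Condition (b) holds whenever $h$ is outside the row space of $B$ and the nonzero abundances lie in $[1,L]$: take $y$ with $By=0$ and $h^Ty=1$. The angle between $h$ and that row space may be arbitrarily small. The condition also allows the background to contain noise that is polynomially small in the direction $y$ and arbitrary in the other directions.
3. For constant $L$ and $N=\mathrm{poly}(n)$, condition (c) asks for $n^{O(\log n)}$ pixels. There is no upper bound on $|S|$.

From now on we condition on $B$, $h$ and $S$.

## 3. What can be removed from a pixel?

For NMU, a small multiple of $v$ can be removed from a pixel if the result stays nonnegative. This says nothing about a positive pixel. We ask instead that the result still nearly satisfy the low-degree polynomial equations that the whole image nearly satisfies. We will see that $h$ passes this test in most pixels of $S$. In most other pixels, only directions nearly orthogonal to $y$ pass it.

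### 3.1. A convex program

Let $d=\operatorname{rank}(M)$. Choose $X\in\mathbb R^{m\times d}$ with $\operatorname{col}(X)=\operatorname{col}(M)$ and $X^TX=mI$, and denote its rows by $x_i$. Let $\phi(x)$ be the vector of monomials of degree at most $t$ in $d$ variables, and let $J_i$ be its Jacobian at $x_i$. For $Z\succeq0$ define

$$F_Z(x)=\phi(x)^TZ\phi(x),\qquad \Gamma_i(Z)=J_i^TZJ_i .$$

If $Z=\sum_kc_kc_k^T$ and $f_k=c_k^T\phi$, then

$$F_Z=\sum_kf_k^2,\qquad \Gamma_i(Z)=\sum_k\nabla f_k(x_i)\nabla f_k(x_i)^T .$$

Consider

$$\min_{Z\succeq0}\ \Phi(Z)=\frac1m\sum_{i=1}^m\Big[\operatorname{tr}\big((I+\Gamma_i(Z))^{-1}\big)+N^{166}F_Z(x_i)\Big]+N^{-5t}\operatorname{tr}Z. \tag{3.1}$$

This convex program looks for polynomials with small values and large gradients on the data. The order of $Z$ is at most $m$, and $\|x_i\|\le\sqrt m$. Since $\Phi(0)=d$, we may restrict to $\operatorname{tr}Z\le dN^{5t}$. Hence the ellipsoid method finds, in time polynomial in $m$, a feasible $\hat Z$ whose value is within $N^{-58}$ of the minimum. Set

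$$\Pi_i=(I+\Gamma_i(\hat Z))^{-1},\qquad\text{so that } 0\preceq\Pi_i\preceq I .$$

### 3.2. Effect of the random abundances

**Lemma 1.** *Let $g_1,\dots,g_p$ be real univariate polynomials of degree at most $t'$, and let $K>0$. The set of $\xi\in\mathbb R$ with $\sum_kg_k'(\xi)^2>K^2\sum_kg_k(\xi)^2$ has measure at most $4t'^2/K$.*

**Proof.** For a single nonzero polynomial $g$ with complex roots $\rho_j$, we have $g'/g=\sum_j1/(\xi-\rho_j)$. Thus $|g'(\xi)|>K|g(\xi)|$ forces $\xi$ to lie within $t'/K$ of a root. This happens on a set of measure at most $2t'^2/K$.

Now take $g=\sum_k\omega_kg_k$ with independent standard Gaussian coefficients, and let $\xi$ belong to the set in the statement. The centered, jointly Gaussian variables $g'(\xi)-Kg(\xi)$ and $g'(\xi)+Kg(\xi)$ have positive covariance. Their product is therefore positive with probability at least $1/2$, and in that case $|g'(\xi)|>K|g(\xi)|$. Fubini's theorem gives the result. □

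The polynomials in (3.1) depend on the data, so we need a uniform statement.

**Lemma 2.** *Under Assumption 1, the following event $\mathcal E$ has probability at least $1-N^{-3}$. For all $t'\le t$, all $K>0$ and all finite families $(f_k)$ of polynomials on $\mathbb R^n$ of degree at most $t'$, the inequality*

$$\sum_k\big(h^T\nabla f_k(M_i)\big)^2\le K^2\sum_kf_k(M_i)^2 \tag{3.2}$$

*fails for at most $\big(4t'^2N/K+N^{-50}\big)m$ indices $i\in S$.*

**Proof.** Fix a family and $i\in S$, and apply Lemma 1 to $g_k(\xi)=f_k(B_i+\xi h)$. Since $1/\sigma\le N$, inequality (3.2) fails with probability at most $4t'^2N/K$.

Failure means that $M_i$ lies in a set $\{G>0\}$, where $G$ is a polynomial of degree at most $2t$. These sets form a class of Vapnik–Chervonenkis dimension at most $D=(n+1)^{2t}$, so they cut out at most $(m+1)^D$ subsets of the pixels. Symmetrization and the maximal inequality for Rademacher sums [9, Chapters 2–4] use only the independence of the points, and give

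$$\mathbb E\sup_G\frac1m\sum_{i\in S}\Big(\mathbf 1_{G(M_i)>0}-\mathbb P\big(G(M_i)>0\big)\Big)\le2\sqrt{\frac{2D\ln(m+1)}m}\le\frac{3\sqrt D}{m^{1/4}}\le N^{-53}.$$

The supremum is nonnegative, so Markov's inequality completes the proof. □

Write $X=MP$ and $M=XQ$. In the coordinates of $X$, the vectors $h$ and $y$ become $\tilde h=P^Th$ and $\tilde y=Qy$. Let $\bar h$ and $\bar y$ be the corresponding unit vectors. The next lemma explains why no condition number appears in Assumption 1.

**Lemma 3.** *On $\mathcal E$ we have $\tilde h^T\tilde y=1$, $\ N^{-1}\le\|\tilde h\|\le N^3$ and $N^{-3}\le\|\tilde y\|\le N$. In particular $\bar h^T\bar y\ge N^{-4}$.*

**Proof.** Apply (3.2) to a linear form $a^Tx$, with $t'=1$ and $K=16N^2$. At most $m/(2N)$ indices fail, so at least $m/(2N)$ indices satisfy $(h^Ta)^2\le256N^4(M_i^Ta)^2$. Summing over them gives

$$(h^Ta)^2\le N^6\,\|Ma\|^2/m\qquad\text{for all }a\in\mathbb R^n.$$

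Taking $a=Pc$ gives $|\tilde h^Tc|\le N^3\|c\|$ for all $c$, hence $\|\tilde h\|\le N^3$. Taking $a=PQy-y$, for which $Ma=0$, gives $\tilde h^T\tilde y=h^Ty=1$. Next, $\|\tilde y\|^2=\|My\|^2/m\le L^2\le N^2$. The lower bounds follow from $\|\tilde h\|\,\|\tilde y\|\ge1$. □

### 3.3. What the program finds

**Theorem 1.** *Under Assumption 1, on the event $\mathcal E$,*

$$\frac1m\sum_{i\in S}\|(I-\Pi_i)\bar h\|^2+\frac1m\sum_{i\notin S}\|\Pi_i\bar y\|^2\le N^{-49}. \tag{3.3}$$

**Proof.** We bound the two terms separately.

*1. Pixels with the material.* Write $F_{\hat Z}=\sum_kf_k^2$. Apply Lemma 2, with $K=N^{56}$, to the polynomials $x\mapsto f_k(P^Tx)$. By Lemma 3, all but $(4N^{-51}+N^{-50})m$ indices $i\in S$ satisfy

$$\bar h^T\Gamma_i(\hat Z)\bar h\le N^{114}F_{\hat Z}(x_i).$$

For these indices we use $(I-\Pi_i)^2\preceq I-\Pi_i\preceq\Gamma_i(\hat Z)$. For the others we use $\|(I-\Pi_i)\bar h\|\le1$. Since $\Phi(\hat Z)\le d+1\le2N$, the average of $F_{\hat Z}(x_i)$ is at most $2N^{-165}$. The first term of (3.3) is therefore at most $N^{-50}+6N^{-51}$.

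*2. Pixels without the material.* We exhibit a polynomial that would improve $\hat Z$ if the second term were large. Let $T_{t-1}$ be the Chebyshev polynomial of degree $t-1$, and put

$$q(\xi)=\xi\,\frac{T_{t-1}\big((L+1-2\xi)/(L-1)\big)}{T_{t-1}\big((L+1)/(L-1)\big)}=\xi\prod_{j=1}^{t-1}\Big(1-\frac{\xi}{\rho_j}\Big),\qquad \rho_j\in[1,L].$$

The denominator is at least $\frac12\big(\frac{\sqrt L+1}{\sqrt L-1}\big)^{t-1}$. Hence

$$|q(\xi)|\le2Le^{-2(t-1)/\sqrt L}\le N^{-112}\qquad\text{for }\xi\in[1,L].$$

For $|\xi|\le N^{-113}$, the product formula gives $|q(\xi)|\le N^{-112}$ and $q'(\xi)\ge1/2$.

Let $f(x)=q(\tilde y^Tx)=c^T\phi(x)$. Since $\tilde y^Tx_i=(My)_i$, we have $|f(x_i)|\le N^{-112}$ for every $i$. The product formula also gives $\|c\|\le(1+\|\tilde y\|_1)^t\le N^{2t}$. Replacing $\hat Z$ by $\hat Z+cc^T$ therefore increases each of the last two terms of (3.1) by at most $N^{-58}$.

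Put $g_i=\nabla f(x_i)$. By the Sherman–Morrison formula, the same replacement decreases the $i$th trace by

$$\frac{\|\Pi_ig_i\|^2}{1+g_i^T\Pi_ig_i}\ \ge\ 0 .$$

For $i\notin S$, the vector $g_i$ is a multiple of $\bar y$ of norm at least $N^{-3}/2$, so this decrease is at least $N^{-6}\|\Pi_i\bar y\|^2/5$. As $\hat Z$ is within $N^{-58}$ of optimal,

$$\frac1m\sum_{i\notin S}\|\Pi_i\bar y\|^2\le5N^6\cdot3N^{-58}=15N^{-52}.$$

Adding the two bounds proves (3.3). □

Theorem 1 controls a single direction at each pixel. In the other directions, $\Pi_i$ depends on the background, and we make no claim about it.

## 4. Algorithm

It remains to find the labeling of the pixels hidden in (3.3), without knowing $\bar h$ or $\bar y$.

### 4.1. Few labelings are consistent

Draw $s=N^{24}$ indices $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,m\}$. For a pattern $z\in\{0,1\}^\ell$ with $\ell\le s$, define

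$$C_1(z)=I+N^{22}\sum_{j:\,z_j=1}(I-\Pi_{i_j})^2,\qquad C_0(z)=I+N^{22}\sum_{j:\,z_j=0}\Pi_{i_j}^2 .$$

Call $z$ *consistent* if

$$\max\big\{a^Tb:\ a^TC_1(z)a\le1,\ b^TC_0(z)b\le1\big\}\ \ge\ \theta:=\tfrac12N^{-4}. \tag{4.1}$$

The maximum equals $\|C_1(z)^{-1/2}C_0(z)^{-1/2}\|$, so it can be computed together with a maximizing pair $(a_z,b_z)$. Both vectors have norm at most one. Every prefix of a consistent pattern is consistent.

For vectors $a,b$ of norm at most one and any pixel $i$, splitting $I=(I-\Pi_i)+\Pi_i$ gives

$$|a^Tb|\le\|(I-\Pi_i)a\|+\|\Pi_ib\|. \tag{4.2}$$

**Lemma 4.** *For every input and every $\ell$, at most $d^2$ patterns of length $\ell$ are consistent.*

**Proof.** We use an approximate form of the argument in [10]. Let $z\ne z'$ be consistent. After exchanging them if necessary, there is $j$ with $z_j=1$ and $z'_j=0$. Then (4.2), at the pixel $i_j$, gives $|a_z^Tb_{z'}|\le2N^{-11}$.

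Suppose that $d^2+1$ patterns are consistent, and form the square matrix with entries

$$\Delta_{zz'}=(a_z^Tb_{z'})(a_{z'}^Tb_z)=\operatorname{tr}\big(a_zb_z^T\,a_{z'}b_{z'}^T\big).$$

The last expression is a bilinear form on $d\times d$ matrices, so $\operatorname{rank}(\Delta)\le d^2$. On the other hand, each diagonal entry is at least $N^{-8}/4$. The absolute values of the other entries in a row sum to at most $2d^2N^{-11}\le2N^{-9}$. Thus $\Delta$ is strictly diagonally dominant and has rank $d^2+1$, a contradiction. □

All consistent patterns can therefore be listed, one pixel at a time.

**Algorithm 1.** *Input:* $M$, $L$, $N$.

1. Compute $X$, solve (3.1) to accuracy $N^{-58}$, and form the matrices $\Pi_i$.
2. Draw $i_1,\dots,i_s$. Start with a list containing only the empty pattern.
3. For $\ell=1,\dots,s$, extend each pattern in the list by $0$ and by $1$, and keep the consistent extensions.
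4. For each final pattern $z$, output the set
$$S_z=\{i:\ \|(I-\Pi_i)a_z\|\le\|\Pi_ib_z\|\}.$$
5. For each final pattern $z$, compute the space of vectors in $\operatorname{col}(M)$ that vanish at all $i_j$ with $z_j=0$. If it is a line, output a generator $u_z$.

The algorithm uses $M$ only through its column space.

### 4.2. Recovery of one material

**Theorem 2.** *Under Assumption 1, Algorithm 1 runs in time polynomial in $m$ and retains at most $n^2$ patterns. With probability at least $1-N^{-2}$, one of them, $z$, has the following properties.*

*(i) The sets $S_z$ and $S$ differ in at most $m/N$ pixels.*

*(ii) The vector $u_z$ is a nonzero multiple of $u$, provided that $By=0$ and*

$$\begin{gathered}\text{every vector of }\operatorname{col}(M)\text{ that is not a multiple of }u\\ \text{has at least }m/N\text{ nonzero entries outside }S.\end{gathered} \tag{4.3}$$

**Proof.** The list size and the running time follow from Lemma 4 and Section 3.1. Fix an image for which $\mathcal E$ holds, and let $z$ be the true pattern: $z_j=1$ if and only if $i_j\in S$. Put

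$$A_1=\frac1m\sum_{i\in S}(I-\Pi_i)^2,\qquad A_0=\frac1m\sum_{i\notin S}\Pi_i^2 .$$

Let $\hat A_1$ and $\hat A_0$ be the corresponding averages over the $s$ draws. Then $C_e(z)=I+N^{46}\hat A_e$ for $e=0,1$.

*The true pattern is retained.* By Theorem 1 and Markov's inequality, except with probability $N^{-3}$,

$$\bar h^T\hat A_1\bar h+\bar y^T\hat A_0\bar y\le N^{-46}.$$

The pair $(\bar h/\sqrt2,\bar y/\sqrt2)$ is then feasible in (4.1), and its value is at least $\theta$ by Lemma 3. So $z$ and all its prefixes are consistent.

*Proof of (i).* Each $\hat A_e$ is an average of $s$ independent matrices with mean $A_e$ and squared Frobenius norm at most $N$. Hence $\mathbb E\|\hat A_e-A_e\|_F^2\le N^{-23}$. Except with probability $2N^{-3}$, both deviations have norm at most $N^{-10}$, and then

$$a_z^TA_1a_z+b_z^TA_0b_z\le2N^{-46}+2N^{-10}\le3N^{-10}.$$

By (4.2), at every pixel the larger of $\|(I-\Pi_i)a_z\|$ and $\|\Pi_ib_z\|$ is at least $\theta/2$. A pixel in $S\setminus S_z$ or in $S_z\setminus S$ therefore contributes at least $\theta^2/(4m)$ to the left-hand side. There are at most $48N^{-2}m\le m/N$ such pixels.

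*Proof of (ii).* Let $V_\ell$ be the space of vectors in $\operatorname{col}(M)$ that vanish at those of $i_1,\dots,i_\ell$ lying outside $S$. It contains $u=My$. While $\dim V_\ell>1$, condition (4.3) shows that the next draw lowers the dimension with probability at least $1/N$. A block of $N^2$ draws fails to do so with probability at most $e^{-N}$. Thus $V_s$ is the line spanned by $u$, except with probability $Ne^{-N}\le N^{-3}$.

Including the complement of $\mathcal E$, the total failure probability is at most $5N^{-3}\le N^{-2}$. □

Condition (4.3) only counts nonzero entries and says nothing about their sizes. With $m/N$ replaced by $1$, it states exactly that $u$ is determined, up to scale, by $\operatorname{col}(M)$ and its own zeros.

### 4.3. Recovery of all materials

One run of Algorithm 1 serves all materials. To discard spurious candidates we use the greedy rule of [23].

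**Theorem 3.** *Let $M=WH$, where $H\in\mathbb R_+^{r\times n}$ has rank $r\ge2$. Let $N\ge\max(r,L,1/\sigma,1000)$ and $m\ge(r+1)^{4t}N^{216}$. Suppose that the columns of $W$ have fixed supports $S_1,\dots,S_r$ with*

$$|S_j\setminus S_k|\ge2m/N\qquad\text{for all }j\ne k, \tag{4.4}$$

*and that the nonzero entries of $W$ are independent, lie in $[1,L]$, and have densities at most $1/\sigma$.*

*Run Algorithm 1 and scan the vectors $u_z$ by increasing $\|u_z\|_0$, keeping each one that is independent of those already kept. Let $U$ have the kept vectors as columns, scaled so that an entry of largest modulus in each equals $1$, and let $V=(U^TU)^{-1}U^TM$. Then, with probability at least $1-1/N$, we have $U=W$ and $V=H$ up to permutation and positive scaling. The running time is polynomial in $m$ and $n$.*

**Proof.** We first show that, almost surely, for every nonempty $J\subseteq\{1,\dots,r\}$ and every $a$ with support $J$,

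$$Wa\ \text{ has fewer than }|J|\text{ zeros in }\ \bigcup_{j\in J}S_j. \tag{4.5}$$

Fix $J$ and $|J|$ pixels of this union, and normalize one entry of $a$ to be $1$. At each of these pixels, the equation $(Wa)_i=0$ can be solved for one nonzero abundance $W_{ij}$ with $j\in J$. The exceptional matrices $W$ are thus parametrized smoothly, with $|J|-1$ entries of $a$ replacing $|J|$ abundances. They form a null set. There are finitely many choices of $J$ and of the pixels, so (4.5) follows. In particular $W$ has rank $r$.

Since $\operatorname{col}(M)=\operatorname{col}(W)$, we may analyze the algorithm as if its input were $W$. For each $k$, Assumption 1 holds with $r$ in place of $n$, with $u=W_{:k}$, and with $h=y$ equal to the $k$th unit vector. The background is $W$ with its $k$th column set to zero.

If $Wa$ is not a multiple of $W_{:k}$, then $a_j\ne0$ for some $j\ne k$. By (4.4) and (4.5), $Wa$ has at least $2m/N-r\ge m/N$ nonzero entries in $S_j\setminus S_k$. So (4.3) holds. By Theorem 2 and a union bound, multiples of all $r$ columns of $W$ are output with probability at least $1-1/N$.

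Any other candidate is $Wa$ for some $a$ whose support $J$ has at least two elements. By (4.4) and (4.5), $\|Wa\|_0>|S_j|$ for every $j\in J$. This candidate is therefore scanned after the columns $W_{:j}$, $j\in J$, and is discarded. Hence $U=W$ up to permutation and positive scaling, and the formula for $V$ returns the corresponding rows of $H$. □

The residuals $M-\sum_{j\le k}U_{:j}V_{j:}$ are nonnegative, so the output consists of $r$ successive rank-one underapproximations, one per material. This is the conclusion of [14, Theorem 1], now for images in which every pixel may contain most of the materials.

Condition (4.4) is a quantitative form of the subset separability of Ge and Zou [12], and some such condition is needed. If $S_j\subseteq S_k$, replace $W_{:k}$ by $W_{:k}-\varepsilon W_{:j}$ and $H_{j:}$ by $H_{j:}+\varepsilon H_{k:}$. For small $\varepsilon>0$, this is another nonnegative factorization with the same supports. Unlike the algorithm of [12], ours does not need any two pixels to contain the same set of materials.

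### 4.4. Link with compressed sensing

Theorem 2 also gives sparse recovery without incoherence or a restricted isometry property, when the kernel of the sensing matrix has small dimension.

**Corollary 1.** *Let $A$ be a fixed matrix with $m$ columns and a kernel of dimension $n-1$. Let $u$ have a fixed support $S$ and independent nonzero entries in $[1,L]$ with densities at most $1/\sigma$. Suppose that Assumption 1(c) holds and that every nonzero vector of $\ker A$ has at least $m/N$ nonzero entries outside $S$. From $A$ and $Au$, one can compute in polynomial time a list of at most $n^2$ vectors that contains $u$ with probability at least $1-N^{-2}$.*

**Proof.** Let the columns of $K$ be a basis of $\ker A$, and put $M=[K\ \ u]$. Its column space is $\{v:Av\in\operatorname{span}(Au)\}$, which is known. Theorem 2(ii) applies with $B=[K\ \ 0]$ and $h=y$ equal to the last unit vector. Finally $Au\ne0$, because $u$ vanishes outside $S$, so $Au$ fixes the scale. □

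## 5. Lower bounds

### 5.1. Without random abundances

Without Assumption 1(a), a standard reduction shows that the problem is hard for general real matrices, even with many pixels. Given a 3-SAT formula, take a variable $y_0$ and one variable $y_j$ for each Boolean variable. Represent the two literals of that variable by $y_j$ and $y_0-y_j$. Let the rows of $M$ be the following linear forms: $y_0$, $3y_0$, all the literals and, for each clause, the sum of its literals minus $y_0$.

If all entries of $My$ lie in $\{0\}\cup[1,3]$, then $y_0\in\{0,1\}$ and $y_j\in\{0,y_0\}$. The nonzero vectors $y$ with this property are therefore exactly the satisfying assignments. Repeating rows changes nothing. Finding such a vector in time polynomial in $m=n^{O(\log n)}$ would thus solve 3-SAT in quasi-polynomial time.

### 5.2. The number of pixels

A *statistical query algorithm* [18] accesses a distribution $\mathcal D$ of pixels by choosing functions $\psi:\mathbb R^n\to[-1,1]$. For each one it receives $\mathbb E_{\mathcal D}\psi$, up to an adversarial error bounded by a given tolerance. Tolerance $\tau$ corresponds to averaging over about $\tau^{-2}$ pixels. Our construction adapts the idea of hiding an assignment behind constraints with uninformative low-order marginals [11].

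**Theorem 4.** *There is $c>0$ such that, for all large $n$, there is a random pair $(\mathcal D,y)$ with the following properties. Here $\mathcal D$ is a distribution on $\mathbb R_+^n$ and $y_n=1$. Write a pixel $x\sim\mathcal D$ as $x=b+uh$, where $h$ is the last unit vector and $u=y^Tx$.*

*(i) With probability $1-o(1)$ over the pair:*

- *$b\ge0$, $\ u\in\{0\}\cup[1,6]$ and $\mathbb P(u>0)\ge1/2$;*
- *given $b$ and $u>0$, the density of $u$ is at most $2$;*
- *$\mathbb P(u=0,\ a^Tx\ne0)\ge n^{-2}$ for every $a$ that is not a multiple of $y$.*

*(ii) For suitable admissible answers, any algorithm making at most $n^{c\ln n}$ queries of tolerance $n^{-c\ln n}$ finds $y$ to within $1/n$ in every entry with probability $o(1)$.*

**Proof.** Put $k=\lfloor(\ln n)/5\rfloor$ and $\ell=\lfloor k/1000\rfloor$. Let $\beta_1,\dots,\beta_{n-1}$ be independent. Each is zero with probability $19/20$ and otherwise uniform on $[5/(2k),3/k]$. Set $y=(-\beta,1)$. In the first two steps, $\beta$ denotes only $k$ of these coordinates.

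*1. A correction operator.* Let $\mathsf P$ be the orthogonal projection onto the span of the functions of $\beta$ that depend on at most $\ell$ coordinates. By the Efron–Stein decomposition [20, Section 8.3],

$$\mathsf Pg=\sum_{|A|\le\ell}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[g\mid\beta_{A'}].$$

The number $\Lambda$ of terms is at most $(2ek/\ell)^\ell\le e^{k/100}$.

Call $\beta$ *light* if it has at most $k/6$ nonzero entries, and let $\chi$ be the indicator of this event. Hoeffding's inequality gives $\mathbb E[1-\chi\mid\beta_A]\le e^{-k/50}$ for $|A|\le\ell$. For large $n$, the operator $\mathsf Tg=\mathsf P((1-\chi)g)$ therefore has norm at most $1/4$ in the supremum norm. Put $\mathsf J=\sum_{j\ge0}\mathsf T^j$. For bounded $g$ in the range of $\mathsf P$, the function $\mathsf Jg$ is also in that range, and

$$\mathsf P(\chi\,\mathsf Jg)=\mathsf Jg-\mathsf T\mathsf Jg=g,\qquad\|\mathsf Jg-g\|_\infty\le\|g\|_\infty/3. \tag{5.1}$$

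*2. A distribution on $k+1$ coordinates.* Write $x=(w,\xi)$, so that $u=\xi-\beta^Tw$. Let $\nu$ be uniform on $\Omega=[1,2]^k\times[2,6]$, and let $\nu_0$ be uniform on $\{0\}^k\times[2,6]$.

If $\beta$ has at least $k-1$ nonzero entries, let $I_\beta$ be the law of $(w,\beta^Tw)$ for $w$ uniform on $[1,2]^k$. Otherwise let $I_\beta=0$. This measure is supported on $\Omega\cap\{u=0\}$.

For $|A|\le\ell$, the measure $\mathbb E[I_\beta\mid\beta_A]$ has density at most $8k$ with respect to $\nu$. To see this, condition on $w$, on the support of $\beta$, and on all entries of $\beta$ except one nonzero entry outside $A$. Then $\beta^Tw$ is uniform on an interval of length at least $1/(2k)$.

Consequently $\mathsf PI_\beta=\alpha(\beta,x)\,\nu(dx)$, where $|\alpha|\le8k\Lambda$ and each $\alpha(\cdot,x)$ is in the range of $\mathsf P$. Define

$$\delta=\frac1{32k\Lambda},\qquad R_\beta=\chi\,\mathsf J(1-\delta\alpha)\,\nu+\delta I_\beta .$$

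By (5.1), $\mathsf J(1-\delta\alpha)$ takes values in $[1/3,5/3]$, and $\mathsf PR_\beta=\nu$. So $R_\beta$ is a nonnegative measure of mass at most $2$, and

$$\mathcal D_\beta=\tfrac12R_\beta+\big(1-\tfrac12R_\beta(\Omega)\big)\nu_0$$

is a probability measure with $\mathsf P\mathcal D_\beta=(\nu+\nu_0)/2$. In particular,

$$\mathbb E[\mathcal D_\beta\mid\beta_A]=\tfrac12(\nu+\nu_0)\qquad\text{whenever }|A|\le\ell. \tag{5.2}$$

*3. The image.* To draw from $\mathcal D$, choose a uniform $k$-subset $T$ of $\{1,\dots,n-1\}$. Draw the coordinates in $T\cup\{n\}$ from $\mathcal D_{\beta_T}$, and set the others to zero.

The background $b=(w,\beta^Tw)$ is nonnegative. If $\beta_T$ is light, then $0\le\beta_T^Tw\le1$ on $\Omega$, so $u\in[1,6]$ there. Under $\nu_0$ we have $u\in[2,6]$. The remaining part has $u=0$ and mass at most $\delta/2$. Given $b$ and $u>0$, the density of $u$ varies by a factor of at most $5$ on an interval of length $4$, so it is at most $5/4$.

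With probability $1-o(1)$, at least $n/40$ entries of $\beta$ are nonzero. Suppose so, and let $a$ not be a multiple of $y$. On $\{u=0\}$, the form $a^Tx$ is a nonzero linear form in $w$, involving some coordinate $j$. With probability at least $50^{-k}/n$, the set $T$ contains $j$ and its other elements index nonzero entries of $\beta$. Thus

$$\mathbb P(u=0,\ a^Tx\ne0)\ge\frac{\delta\,50^{-k}}{2n}\ge n^{-2}$$

for large $n$. This proves (i).

*4. Queries reveal little.* For a query $\psi$, we can write $\mathbb E_{\mathcal D}\psi=\mathbb E_T\,G_T(\beta_T)$ with $|G_T|\le1$. If $|T\cap T'|\le\ell$, conditioning on $\beta_{T\cap T'}$ and using (5.2) shows that $G_T$ and $G_{T'}$ are uncorrelated. Hence, for independent $T$ and $T'$,

$$\operatorname{Var}_\beta(\mathbb E_{\mathcal D}\psi)\le\mathbb P(|T\cap T'|>\ell)\le\Big(\frac{k^2}{n-1}\Big)^{\ell+1}\le n^{-c'\ln n}$$

for an absolute constant $c'>0$.

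Take $c=c'/4$ and fix the random choices of the algorithm. Consider the run in which each query is answered by its mean over $\beta$. This run does not depend on $\beta$. By Chebyshev's inequality and a union bound, all its answers are admissible with probability $1-o(1)$. Its output can be within $1/n$ of $y$ for only one support of $\beta$, and each support has probability at most $(19/20)^{n-1}$. This proves (ii). □

Part (i) is the distributional form of the hypotheses of Theorem 2(ii), with $L=6$ and $N=O(n^2)$. In that regime Algorithm 1 uses $n^{O(\log n)}$ pixels, so the two exponents have the same order. Algorithm 1 inspects individual pixels, however. Theorem 4 is therefore evidence of its optimality, not a lower bound for all algorithms.

## 6. Summary and further work

We have shown that a sparse material can be located with no probabilistic model of the rest of the scene. It suffices that its signature lie outside the span of the background, that its support not be too small, and that its nonzero abundances be slightly random and lie in a fixed range. With quasi-polynomially many pixels, the running time is polynomial in the size of the image. For noiseless mixtures of such materials with independent signatures, condition (4.4) then gives exact unmixing without pure pixels.

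The constants are far too large for real images, and we make no practical claim for Algorithm 1. It would be interesting to know whether polynomially many pixels suffice when $\sigma$ and the fraction of pixels without the material are constant. Other open cases are abundances that decay continuously to zero, signatures that vary from pixel to pixel, and the exact sum-to-one constraint, which the independence assumption of Theorem 3 excludes.
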